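# Eigenvector statistics of products of isotropic quaternion matrices: a sharp bound on the mean overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate the mean overlap $O$ between left and right eigenvectors of an arbitrary isotropic (bi-unitarily invariant) invertible $N\times N$ quaternion random matrix, $N\ge2$. The formula implies $O<(4N^2+6N-1)/9$, whatever the singular values are. The constant is optimal: it is the limit as $m\to\infty$ for every product of $m$ independent identically distributed isotropic factors that are not almost surely multiples of unitary matrices. The linear growth in $m$ conjectured by Burda, Spisak and Vivo for complex Ginibre products therefore does not extend to quaternions. For products of quaternion Ginibre matrices we also find the exact overlap density for all $m$ and $N$. As $N\to\infty$, it converges weakly to the limiting law of the complex case if and only if $m=o(N)$. When $m/N$ tends to a positive constant, we obtain an explicit limit that is not rotationally symmetric.

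## I. Introduction

The overlap between left and right eigenvectors of a non-normal matrix is the squared condition number of the corresponding eigenvalue. Its mean in the complex Ginibre ensemble was found by Chalker and Mehlig [1], and its distribution in [2, 3]. Burda, Spisak and Vivo [4] considered products of $m$ complex Ginibre matrices of size $d$. They conjectured that the global overlap is

$$O=1+\frac m2(d-1),\tag{1}$$

and proved this for $d=2$, for $m=1$, and for $(d,m)=(3,2)$. Using planar diagrams they also derived the large-$d$ radial profile

$$o_{rad}(r)=2r^{2/m-1}\bigl(1-r^{2/m}\bigr),\qquad 0<r<1,\tag{2}$$

which was obtained independently in [5]. Large-size formulas for off-diagonal overlaps followed in [6, 7].

Products of quaternion matrices were left open in [4]. Their eigenvalues have been studied in [8, 9], but the finite-size results on overlaps known to us concern a single Ginibre matrix. Dubach [10] and Akemann, Förster and Kieburg [11] reduced its mean overlap to an integral over eigenvalues. In [11] it is argued heuristically that the macroscopic limit agrees with the complex one. Akemann, Byun and Noda [12] evaluated the conditional mean for eigenvalues on the real axis.

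In this paper we determine how far (1) and (2) extend to quaternions. We first find the overlap density of the Ginibre product at finite $N$ (Theorem 1). We then calculate the global overlap of every isotropic quaternion matrix and find its supremum, which is finite (Theorem 2). There is no such bound for complex matrices, by the case $d=2$ of (1). Finally, we show that the complex limiting law holds exactly in the range $m=o(N)$ (Theorem 3). The scale $m\sim N$ is also known to be critical for local spectral statistics of complex products [13, 14].

We count eigenvectors as fixed points, following Dedieu and Shub [15]; see [16] for a related Kac–Rice method. Expanding Haar averages of determinants in irreducible representations, and using multiplicative spherical functions for products, are established ideas [17, 18]. The additional step here is a Leibniz rule for the overlap of a product. It allows one Gaussian calculation to determine the answer for all isotropic matrices.

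## II. Definitions

Throughout, $N\ge2$ and $n=N-1$. We represent an $N\times N$ quaternion matrix by a $2N\times2N$ complex matrix made of blocks

$$\begin{pmatrix}x&y\\-\bar y&\bar x\end{pmatrix}.\tag{3}$$

Equivalently, $\bar X\epsilon=\epsilon X$, where $\epsilon$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The unitary quaternion matrices form the group $Sp(N)$.

A random quaternion matrix $X$ is called *isotropic* if it is almost surely invertible and its law is invariant under $X\to UXV$ for all $U,V\in Sp(N)$. Its $2N$ complex eigenvalues $\Lambda_\alpha$ are then almost surely distinct. Indeed, for a positive diagonal $\Sigma$, the discriminant of $U\Sigma$ is real analytic on $Sp(N)$ and is nonzero for a suitable diagonal $U$. The eigenvalues form $N$ non-real conjugate pairs.

With the normalization $\langle L_\alpha|R_\beta\rangle=\delta_{\alpha\beta}$, put $O_{\alpha\alpha}=\langle L_\alpha|L_\alpha\rangle\langle R_\alpha|R_\alpha\rangle$. Conjugate eigenvalues have equal overlaps. The overlap density and the global overlap are the ensemble averages

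$$O(z)=\Bigl\langle\frac1{2N}\sum_{\alpha=1}^{2N}O_{\alpha\alpha}\,\delta(z-\Lambda_\alpha)\Bigr\rangle,\qquad O=\int d^2z\,O(z).$$

Write $X$ as an element of $Sp(N)$ times an upper triangular quaternion matrix with positive diagonal $r=r_0,r_1,\dots,r_n$. Define

$$D_a=\prod_{i=1}^a\frac{r_i^2}{r^2},\qquad \psi_{ab}(X)=\langle D_aD_b\rangle,\qquad 0\le b\le a\le n.\tag{4}$$

We show in Appendix A that $\psi_{aa}=1$. The Cauchy–Schwarz inequality then gives

$$0<\psi_{ab}\le1.\tag{5}$$

We call a pair $u=(a,b)$ as in (4) a *site*. It has level $s_u=a+b$ and spin $j_u=a-b$. A *link* $e=(u\to u')$ leads from $u$ to a site $u'=(a+1,b)$ or $u'=(a,b+1)$. We put

$$j_e=\max(j_u,j_{u'}),\qquad \sigma_e=j_{u'}-j_u=\pm1,\qquad h_e=2N-1-s_u.$$

With $q(x)=x(2N+1-x)$, the weight of the link is

$$\kappa_e=\frac{q(2a+3)}{4j_e^2-1}\quad(\sigma_e=1),\qquad \kappa_e=\frac{q(2b+2)}{4j_e^2-1}\quad(\sigma_e=-1).\tag{6}$$

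## III. Products of isotropic matrices

Separating the first quaternion row and column, we write

$$X=K\,r\begin{pmatrix}1&v\\0&Z\end{pmatrix},\qquad K\in Sp(N).\tag{7}$$

The number $r>0$ and the quaternion row $v$ are unique. The block $Z$ is unique up to a left factor in $Sp(n)$, which we choose independently from the Haar measure. Invariance of $X$ under right multiplication by $\mathrm{diag}(p^{-1},V)$ gives the equality in law

$$(r,v,Z)\sim(r,\,pvV,\,UZV),\qquad p\in Sp(1),\quad U,V\in Sp(n).\tag{8}$$

In a product $X_1X_2$ of independent isotropic matrices, the factor $K$ of $X_2$ can be absorbed in $X_1$. The triple of the product is therefore expressed through two independent triples:

$$r=r^{(1)}r^{(2)},\qquad v=v^{(2)}+v^{(1)}Z^{(2)},\qquad Z=Z^{(1)}Z^{(2)}.\tag{9}$$

By the singular value decomposition, an isotropic matrix has the same law as its adjoint. Applying this to $X_1X_2$ and to each factor, we get

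$$X_1X_2\sim X_2X_1.\tag{10}$$

A quaternion Ginibre matrix $G$ has independent blocks (3), in which $x$ and $y$ are independent standard complex Gaussians of unit variance. By the Gram–Schmidt construction, the entries of its triangular factor are independent. Those above the diagonal are Gaussian quaternions of the same kind, and $r_i^2$ has the gamma law of shape $2N-2i$. Hence

$$\langle D_aD_b\,|\,r\rangle=r^{-2s_u}t_u,\qquad t_u=\prod_{i=1}^a(2N-2i)\prod_{i=1}^b(2N-2i+1).\tag{11}$$

Write $p_u=\psi_u(G)=t_u\,\Gamma(2N-s_u)/\Gamma(2N)$. Along a link,

$$\frac{p_{u'}}{p_u}=1-\frac{\sigma_ej_e}{h_e},\qquad\text{so that}\qquad p_{ab}=\prod_{i=1}^{a-b}\Bigl(1-\frac{i}{2N-2b-i}\Bigr).\tag{12}$$

## IV. Calculation of the overlap for finite $N$

Let $v_+$ and $v_-=\bar v_+\epsilon$ be the two complex rows of $v$. In Appendix A we prove that, for isotropic $X$ and measurable $F\ge0$,

$$\Bigl\langle\sum_{\mathrm{Im}\Lambda_\alpha>0}F(\Lambda_\alpha)O_{\alpha\alpha}\Bigr\rangle=\frac2\pi\int_0^\pi d\theta\,\sin^2\theta\,\Bigl\langle F(re^{i\theta})\,|\det(1-e^{-i\theta}Z)|^2\,(1+\|y\|^2)\Bigr\rangle,\tag{13}$$

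where $y=v_+(1-e^{-i\theta}Z)^{-1}$ and the determinant has size $2n$. Omitting $O_{\alpha\alpha}$ on the left and $\|y\|^2$ on the right gives the eigenvalue density.

We rewrite the integrand as a trace. Let $\mathcal F$ be the Grassmann algebra with generators $\xi_i,\eta_i$, $1\le i\le2n$, and with the monomials as an orthonormal basis. For a complex row $x$ put $\xi(x)=\sum_ix_i\xi_i$, and define $\eta(x)$ likewise. We use four operators on $\mathcal F$:

- $\widehat Z$ is the substitution $\xi(x)\to\xi(xZ)$, $\eta(x)\to\eta(xZ)$.
- $S_\theta$ is the substitution $\xi_i\to-e^{-i\theta}\xi_i$, $\eta_i\to-e^{i\theta}\eta_i$.
- $M_v$ is multiplication by $\xi(v_+)\eta(v_-)$.
- $L$ is multiplication by $\sum_{ik}\epsilon_{ik}\xi_i\eta_k$. Its adjoint is $L^\dagger=\sum_{ik}\epsilon_{ik}\partial_{\eta_k}\partial_{\xi_i}$.

They satisfy

$$\widehat{Z_1Z_2}=\widehat Z_2\widehat Z_1,\qquad M_{vZ}\widehat Z=\widehat ZM_v.\tag{14}$$

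On the algebra generated by the $\xi$'s alone, every complex matrix $C$ with $1+C$ invertible obeys

$$\mathrm{Tr}\,\widehat C=\det(1+C),\qquad \mathrm{Tr}\bigl(\partial_{\xi_i}\,\xi(x)\,\widehat C\bigr)=\det(1+C)\,[x(1+C)^{-1}]_i.$$

Both identities are immediate for diagonal $C$, and follow in general by a change of basis and continuity. The quaternion symmetry gives $y':=v_-(1-e^{i\theta}Z)^{-1}=\bar y\epsilon$, and hence $\|y\|^2=\sum_{ik}\epsilon_{ik}y_iy'_k$. It also shows that $\det(1-e^{i\theta}Z)$ is the conjugate of $\det(1-e^{-i\theta}Z)$. Multiplying the identities for $\xi$ and for $\eta$, we find

$$|\det(1-e^{-i\theta}Z)|^2(1+\|y\|^2)=\mathrm{Tr}\bigl(\widehat ZS_\theta\bigr)+\mathrm{Tr}\bigl(L^\dagger M_v\widehat ZS_\theta\bigr).\tag{15}$$

Let $\Pi$ be the Haar average of $\widehat U$ over $Sp(n)$. It is the orthogonal projection onto the space $\mathcal I$ of invariants. By (8) and (14), the averages $\langle\widehat Z\,|\,r\rangle$ and $\langle M_v\widehat Z\,|\,r\rangle$ are unchanged by multiplication with $\Pi$ on either side. Only $\mathcal I$ therefore contributes to the averaged traces.

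We use these operator averages only for products of Ginibre matrices and of isotropic matrices with fixed singular values. They are then absolutely convergent. Indeed, the worst negative power of $r$ from a Ginibre factor is $r^{-4n}$, and $r^2$ has shape $2n+2$.

The following facts are proved in Appendix B.

**(a)** The space $\mathcal I$ is an orthogonal sum of subspaces $\mathcal I_u$, one for each site. Each has an orthonormal basis $|u,\mu\rangle$, $\mu=-j_u,\dots,j_u$, with $S_\theta|u,\mu\rangle=e^{-2i\mu\theta}|u,\mu\rangle$.

**(b)** The operator $\langle\widehat Z\,|\,r\rangle$ acts on $\mathcal I_{ab}$ as the scalar $\langle D_aD_b\,|\,r\rangle$.

**(c)** The operator $L$ preserves $\mathcal I$ and $\mu$. Its only nonzero blocks are the blocks $L_e:\mathcal I_u\to\mathcal I_{u'}$ along links, and

$$|\langle u',\mu|L|u,\mu\rangle|^2=\kappa_e\,(j_e^2-\mu^2).\tag{16}$$

Define the trigonometric polynomials

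$$\chi_j(\theta)=\sum_{|\mu|\le j}e^{2i\mu\theta},\qquad H_j(\theta)=\sum_{|\mu|<j}(j^2-\mu^2)e^{2i\mu\theta}.$$

The trace of $S_\theta$ on $\mathcal I_u$ is $\chi_{j_u}$, and $\mathrm{Tr}(L_e^\dagger L_eS_\theta)=\kappa_eH_{j_e}$. Taking second differences of the coefficients of $H_j$, we get

$$g_j(\theta):=2\sin^2\theta\,H_j(\theta)=\chi_{j-1}(\theta)-(2j-1)\cos2j\theta.\tag{17}$$

Thus $H_j$ has mean one for the probability measure $\frac2\pi\sin^2\theta\,d\theta$ on $[0,\pi]$. The mean of $\chi_j$ is $\delta_{j0}$.

For $1\le\nu\le m$ we introduce the Meijer function

$$W_\nu(x)=\Gamma(2N)^{-m}\,G^{m,0}_{0,m}\bigl(\underbrace{2N,\dots,2N}_{\nu-1},\,2N-1,\dots,2N-1\,\big|\,x\bigr).$$

Its Mellin transform shows that $W_\nu$ is the density of a product of $m$ independent gamma variables of shape $2N$, weighted by the product of the first $\nu-1$ of them.

**Theorem 1.** *For the product of $m\ge1$ independent quaternion Ginibre matrices and $z=\sqrt x\,e^{i\theta}\ne0$,*

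$$O(z)=\frac{2\sin^2\theta}{\pi N}\Biggl[W_1(x)\sum_u\frac{t_u^m\,\chi_{j_u}(\theta)}{x^{s_u}}+\sum_{e=(u\to u')}\frac{\kappa_eH_{j_e}(\theta)}{x^{s_u+1}}\sum_{\nu=1}^mt_u^\nu\,t_{u'}^{m-\nu}\,W_\nu(x)\Biggr].\tag{18}$$

*Proof.* Condition on $r^{(1)},\dots,r^{(m)}$, and let $x=\prod_i(r^{(i)})^2$. By (b) and (11), the conditional average $A_i$ of $\widehat Z^{(i)}$ equals $t_u(r^{(i)})^{-2s_u}$ on $\mathcal I_u$. The row $r^{(i)}v^{(i)}$ is standard Gaussian and independent of $(r^{(i)},Z^{(i)})$. Hence $M_{v^{(i)}}$ averages to $(r^{(i)})^{-2}L$.

Iterating (9) gives $v=\sum_\nu v^{(\nu)}Z^{(\nu+1)}\cdots Z^{(m)}$. The mixed terms in $M_v$ average to zero, since (8) allows us to reverse the sign of each $v^{(\nu)}$ separately. By (14), the conditional average of $M_v\widehat Z$ is

$$\sum_{\nu=1}^m(r^{(\nu)})^{-2}\,A_m\cdots A_{\nu+1}\,L\,A_\nu\cdots A_1.$$

Its block along $e$ is $x^{-s_u-1}\sum_\nu t_u^\nu t_{u'}^{m-\nu}\prod_{i<\nu}(r^{(i)})^2\,L_e$. The conditional average of $\widehat Z$ is $x^{-s_u}t_u^m$ on $\mathcal I_u$. We insert both into (15) and (13), average over the $r^{(i)}$, and use $d^2z=\frac12dx\,d\theta$. This gives (18) in the upper half-plane. The lower half-plane follows by conjugation. ∎

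## V. Examples

The radial integral of a link term in (18) is

$$t_u^\nu t_{u'}^{m-\nu}\int_0^\infty\frac{W_\nu(x)}{x^{s_u+1}}\,dx=\frac{p_u^\nu\,p_{u'}^{m-\nu}}{h_e}.\tag{19}$$

By (12), these terms sum over $\nu$ to $(p_u^m-p_{u'}^m)/(\sigma_ej_e)$. For $N=2$ there are two links, both with $\kappa_e=2$, and

$$O=3-2\left(\tfrac23\right)^m.$$

For $N=3$ we find

$$O=\tfrac{53}9-\tfrac73\left(\tfrac45\right)^m-\tfrac73\left(\tfrac23\right)^m-\tfrac29\left(\tfrac25\right)^m.$$

Both expressions stay bounded as $m$ grows.

Two checks are available for $m=1$. The value $107/45$ for $N=3$ agrees with a direct evaluation of the eigenvalue integral of [10, 11]. Also, as $z\to0$, Eq. (18) is dominated by the site $(n,n)$ and the link leading to it. The conditional mean overlap at the origin is therefore $(2N+1)/3$, in agreement with the asymptotic value $2N/3$ in [10, 12].

## VI. The sharp bound

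**Theorem 2.** *Every isotropic $N\times N$ quaternion matrix, $N\ge2$, has global overlap*

$$O=1+\frac1N\sum_{0\le b<a\le n}c_{ab}\,(1-\psi_{ab}),\tag{20}$$

*where, with $j=a-b$ and $s=a+b$,*

$$c_{ab}=\frac1{2j(j+1)}\left[1+\frac{3(2s+3)(4N-1-2s)}{(2j-1)(2j+3)}\right]>0.\tag{21}$$

*In particular,*

$$1\le O<O_*:=\frac{4N^2+6N-1}9.\tag{22}$$

*For independent isotropic matrices, $\psi_{ab}(X_1X_2)=\psi_{ab}(X_1)\psi_{ab}(X_2)$. If $X$ is not almost surely a multiple of a unitary matrix, the overlap of the product of $m$ independent copies of $X$ increases to $O_*$ exponentially fast in $m$.*

*Proof.* It suffices to prove (20) and the multiplicativity for fixed singular values. The general case follows by conditioning, since the $\psi$'s are bounded.

Put $A(X)=\langle\widehat Z\rangle$ and $B(X)=\langle M_v\widehat Z\rangle$. By (b), $A(X)$ equals $\psi_u(X)$ on $\mathcal I_u$. Equations (9) and (14), together with the sign symmetry of $v^{(2)}$, give

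$$A(X_1X_2)=A(X_2)A(X_1),\qquad B(X_1X_2)=B(X_2)A(X_1)+A(X_2)B(X_1).\tag{23}$$

The first identity is the multiplicativity. The second is the Leibniz rule mentioned in the Introduction.

Let $G$ be a Ginibre matrix independent of $X$. By (10), $B(XG)=B(GX)$. We expand both sides by (23) and take the block along a link $e$:

$$(p_u-p_{u'})\,B_e(X)=\bigl(\psi_u(X)-\psi_{u'}(X)\bigr)\,B_e(G).$$

The proof of Theorem 1 gives $B_e(G)=(p_u/h_e)L_e$. By (12), $p_u-p_{u'}=\sigma_ej_ep_u/h_e$, which is nonzero. Therefore

$$B_e(X)=\frac{\psi_u(X)-\psi_{u'}(X)}{\sigma_ej_e}\,L_e.$$

Only these blocks contribute to $\mathrm{Tr}(L^\dagger BS_\theta)$. We take $F=1$ in (13), integrate (15) over $\theta$ and use $\psi_{aa}=1$. This yields

$$NO=N+\sum_e\kappa_e\,\frac{\psi_u-\psi_{u'}}{\sigma_ej_e}.\tag{24}$$

We now express (24) through the quantities $1-\psi_{ab}$, which vanish at spin zero. A site of spin $j\ge1$ has two neighbours of spin $j-1$ and at most two of spin $j+1$. Its coefficient is

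$$c_{ab}=\frac{q(2a+1)+q(2b+2)}{j(2j-1)(2j+1)}-\frac{q(2a+3)+q(2b)}{(j+1)(2j+1)(2j+3)}.$$

Missing neighbours are accounted for by $q(0)=q(2N+1)=0$. The two numerators are $2q(s+\frac32)-\frac12(2j-1)^2$ and $2q(s+\frac32)-\frac12(2j+3)^2$. Substitution gives (21).

The equality of (20) and (24) is a linear identity in the variables $\psi_{ab}$, $a>b$. If we set all of them to zero, only the links with $j_e=1$ remain, so

$$\sum_{b<a}c_{ab}=\frac13\sum_{x=2}^{2N-1}q(x)=N(O_*-1).$$

Together with (5), this proves (22).

It remains to show that $\psi_{ab}<1$ for $a>b$ when the singular values are not all equal. We have $2(1-\psi_{ab})=\langle(D_a-D_b)^2\rangle$. On the set of matrices with the given singular values, $D_a/D_b$ is continuous and the isotropic law has full support. The ratio is smaller than one at a diagonal matrix with the largest singular value in position $0$ and the smallest in position $a$. Hence $\psi_{ab}<1$. For $m$ factors we obtain

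$$O=O_*-\frac1N\sum_{b<a}c_{ab}\,\psi_{ab}(X)^m,\tag{25}$$

which proves the last statement. ∎

With $\psi_{ab}=p_{ab}$ from (12), Eq. (25) is the quaternion counterpart of (1). The bound (22) also holds for $UC$, where $C$ is any fixed invertible quaternion matrix and $U$ is Haar distributed on $Sp(N)$. Indeed, conjugation by an independent Haar matrix makes $UC$ isotropic and preserves its overlaps.

## VII. Large $N$ limit

We return to the product of $m$ Ginibre matrices and use the coordinates

$$\tau=\frac{|z|^{2/m}}{2N},\qquad\theta=\arg z.$$

For complex size $d=2N$, the law (2) refers to the scaled radius $\tau^{m/2}$ and to the density divided by $d$. In the present coordinates it states that $O(z)\,d^2z/(mN)$ tends to $2(1-\tau)\,d\tau\,d\theta/2\pi$.

Let $\delta_j(y)$ be the mean of $e^{-yx}$ over $j(j-1)\le x\le j(j+1)$, that is,

$$\delta_j(y)=\frac{e^{-yj(j-1)}-e^{-yj(j+1)}}{2jy},\qquad\delta_j(0)=1.$$

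**Theorem 3.** *Consider products of $m=m(N)\ge1$ independent quaternion Ginibre matrices, with $N\to\infty$ and $m/N\to\gamma\in[0,\infty)$. In the coordinates $(\tau,\theta)$, the measure $O(z)\,d^2z/(mN)$ converges weakly to $o_\gamma(\tau,\theta)\,d\tau\,d\theta/2\pi$ on $0<\tau<1$, where*

$$o_0=2(1-\tau),\qquad o_\gamma=4(1-\tau)\sum_{j\ge1}\frac{\delta_j(\gamma/4\tau)}{4j^2-1}\,g_j(\theta)\quad(\gamma>0).\tag{26}$$

*For $\gamma>0$ the limit has mass smaller than one and is not rotationally symmetric. If instead $m/N\to\infty$, then $O/N^2\to4/9$. Consequently, both the law $o_0$ and the relation $O/(mN)\to1$ hold if and only if $m=o(N)$.*

*Proof.* The measures are positive and are $\pi$-periodic in $\theta$. It therefore suffices to test them against $f(\tau)e^{2i\mu\theta}$, with $f$ bounded and continuous and $\mu\in\mathbb Z$.

The first term of (18) is the eigenvalue density. It has mass one and is negligible after division by $mN$. By (17) and (19), the second term contributes

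$$\frac1{N^2}\sum_e\frac{\kappa_e}{h_e}\,\hat g_{j_e}(\mu)\,\frac1m\sum_{\nu=1}^mp_u^\nu p_{u'}^{m-\nu}\,\langle f(\tau_{e,\nu})\rangle.\tag{27}$$

Here the Fourier coefficient $\hat g_j(\mu)$ equals $1$ for $j>|\mu|$, equals $\frac12-j$ for $j=|\mu|$, and vanishes for $j<|\mu|$. The variable $2N\tau_{e,\nu}$ is the geometric mean of $m$ independent gamma variables, each of shape $h_e$ or $h_e+1$.

Fix $j_e=j$ and let $h_e/2N\to\tau\in(0,1)$. For a gamma variable $Y$ of shape $h$ we have $\langle|\log(Y/h)|\rangle\to0$ as $h\to\infty$. By the triangle inequality, $\tau_{e,\nu}\to\tau$ in probability, uniformly in $m$ and $\nu$. Equations (6) and (12) give

$$\frac{\kappa_e}{Nh_e}\to\frac{2(1-\tau)}{4j^2-1},\qquad N\log p_u\to-\frac{j_u(j_u+1)}{4\tau},$$

and the second limit also holds with $u'$ in place of $u$. The two spins are $j-1$ and $j$, so

$$\frac1m\sum_{\nu=1}^mp_u^\nu p_{u'}^{m-\nu}\to\delta_j(\gamma/4\tau).$$

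For $\gamma>0$ this is convergence of a Riemann sum. For $\gamma=0$ the terms tend to one uniformly.

For each $j$ and each sign $\sigma_e$ there are $N-j$ links, and their values of $h_e/2N$ are spaced by $1/N$. The numerators in (6) are at most $6Nh_e$, and $p_u\le1$. Each term of (27) is therefore bounded by

$$\frac{6\,(|\mu|+1)\,\|f\|_\infty}{N\,(4j_e^2-1)}.$$

By dominated convergence, (27) tends to

$$\int_0^1d\tau\,f(\tau)\,4(1-\tau)\sum_{j\ge1}\frac{\delta_j(\gamma/4\tau)\,\hat g_j(\mu)}{4j^2-1}.$$

For $\gamma>0$ the series in (26) converges uniformly and has these Fourier coefficients. For $\gamma=0$ we use

$$\sum_{j>k}\frac1{4j^2-1}=\frac1{2(2k+1)}.$$

It shows that the sum over $j$ equals $\frac12$ for $\mu=0$ and vanishes otherwise. This proves (26).

For $y>0$ we have $1>\delta_1(y)>\delta_2(y)>\cdots$. For $\gamma>0$ the limiting mass is thus smaller than one. Moreover, the sum for $\mu=1$ equals $\sum_{j\ge2}(\delta_j-\delta_1)/(4j^2-1)$, which is negative. The limit is therefore not rotationally symmetric.

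Finally, let $m/N\to\infty$. Since $O$ increases with $m$, we may compare with $\lfloor\gamma N\rfloor$ factors and keep only the term $j=1$ in the limiting mass:

$$\liminf\frac O{N^2}\ge\frac83\int_0^1\tau(1-\tau)\bigl(1-e^{-\gamma/2\tau}\bigr)d\tau.$$

The right side tends to $4/9$ as $\gamma\to\infty$, and (22) gives the matching upper bound. The final equivalence follows by passing to subsequences along which $m/N$ converges in $[0,\infty]$. ∎

## VIII. Conclusions

For quaternion Ginibre products, the limiting law of [4] holds when the number of factors is $o(N)$, and in no larger range. For $m\gg N$ the global overlap saturates at about $4N^2/9$. No choice of isotropic factors can take it beyond $O_*$.

There is a simple heuristic reason for the difference from the complex case. In a very long product, the leading left and right eigenvectors are nearly independent. For two independent uniform unit vectors, the inverse squared modulus of the scalar product has mean $2N-1$ over the quaternions. Over the complex numbers this mean diverges logarithmically, and an exponentially small cutoff turns the divergence into linear growth in $m$.

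Our results concern mean diagonal overlaps of quaternion matrices. They neither prove nor contradict the complex conjecture (1). It would be interesting to extend the Leibniz rule (23) to off-diagonal overlaps.

## Appendix A: The counting formula

We adapt the argument of [15]. Write $X=UX_0$, where $X_0\sim X$ and $U$ is an independent Haar matrix, and condition on $X_0$. The conjugate pairs of eigenvalues correspond to the fixed points of $UX_0$ on the quaternion projective space $P$. We give $Sp(N)$ a bi-invariant metric and $P$ the quotient metric.

The manifold $\{(U,\ell):UX_0\ell=\ell\}$ is fibred over $P$. Its fibres are translates of $K_0=Sp(1)\times Sp(n)$. Differentiating the constraint gives

$$(\delta U\,U^{-1})\cdot\ell=(1-\mathcal D)\,\delta\ell,$$

where $\mathcal D$ is the derivative of the action of $UX_0$ at $\ell$. The left side represents the component of $\delta U$ orthogonal to the fibre. The volume of $Sp(N)$ therefore pulls back to $|\det_{\mathbb R}(1-\mathcal D)|$ times the product of the volume elements of $P$ and of the fibre.

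We now apply the area formula and use $\mathrm{vol}\,Sp(N)=\mathrm{vol}\,P\cdot\mathrm{vol}\,K_0$. The mean of a nonnegative sum over fixed points equals the average over a uniform $\ell$ and a uniform point of its fibre, with weight $|\det_{\mathbb R}(1-\mathcal D)|$.

Choose a Haar frame $k$ whose first quaternion column spans $\ell$, and apply (7) to $X_0k\sim X$. In this frame the matrix to be averaged is

$$r\begin{pmatrix}p&pv\\0&Z\end{pmatrix},$$

where $p$ is an independent Haar element of $Sp(1)=SU(2)$. We conjugate $p$ to $\mathrm{diag}(e^{i\theta},e^{-i\theta})$. The angle has density $\frac2\pi\sin^2\theta$ on $[0,\pi]$. By (8), the unit quaternion that then multiplies $v$ can be dropped.

On quaternion columns, $\mathcal Dx=Zxp^{-1}$. A quaternion column is determined by its first complex column, on which $\mathcal D$ acts as $e^{-i\theta}Z$. The weight is thus $|\det(1-e^{-i\theta}Z)|^2$. For the eigenvalue $re^{i\theta}$, the right eigenvector is $(1,0,\dots,0)^T$ and the left eigenvector is $(1,0,e^{-i\theta}y)$. The overlap is $1+\|y\|^2$, which proves (13).

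To prove $\psi_{aa}=1$, condition also on the span $E$ of the first $a+1$ quaternion columns of $k$. The line $\ell$ is then uniform in $P(E)$. The matrix $X_0$ induces a diffeomorphism $P(E)\to P(X_0E)$ between spaces of equal volume. In the Gram–Schmidt frames, its derivative at $\ell$ is triangular with quaternion diagonal $r_1/r,\dots,r_a/r$. Its real Jacobian is $D_a^2$, which therefore has mean one.

## Appendix B: The space of invariants

The group $GL(2n,\mathbb C)$ acts on the index $i$, and $GL(2,\mathbb C)$ mixes $\xi$ with $\eta$. We use two classical facts [19].

1. Skew Howe duality gives an orthogonal decomposition $\mathcal F=\bigoplus_{2n\ge k\ge l\ge0}V_{kl}\otimes V'_{kl}$. Here $V_{kl}$ is the irreducible $GL(2n)$ module whose Young diagram has columns of lengths $k,l$. The irreducible $GL(2)$ module $V'_{kl}$ has highest weight $(k,l)$ and spin $(k-l)/2$. The summand contains $\xi_1\cdots\xi_k\eta_1\cdots\eta_l$.
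2. The space of $Sp(n)$ invariants in $V_{kl}$ is one-dimensional if $k$ and $l$ are both even, and is zero otherwise.

*Proof of (a).* Let $\mathcal I_{ab}$ be the space of invariants in the summand $(k,l)=(2a,2b)$. It is a multiplet of spin $a-b$. Its weight vector $|u,\mu\rangle$ has degree $s_u+\mu$ in $\xi$ and degree $s_u-\mu$ in $\eta$. This gives the action of $S_\theta$.

*Proof of (b).* The average preserves $\mathcal I_{ab}$ and commutes with $GL(2)$, so it is a scalar there. Put $\phi=\xi_1\cdots\xi_{2a}\eta_1\cdots\eta_{2b}$. Write $Z=UZ_0$, where $U\in Sp(n)$ and $Z_0$ is upper triangular with quaternion diagonal $r_i/r$. Triangularity gives $\widehat Z_0^\dagger\phi=D_aD_b\,\phi$. Since $\widehat Z=\widehat Z_0\widehat U$, we obtain

$$(\phi,\widehat Zf)=D_aD_b\,(\phi,f),\qquad f\in\mathcal I_{ab}.$$

Averaging identifies the scalar, provided $(\phi,f)\ne0$ for some $f$. If there were no such $f$, then $(\phi,\widehat Zf)$ would vanish for all invertible quaternion $Z$. Being a polynomial in the entries, it would vanish for all complex $Z$. This is impossible, because the vectors $\widehat Zf$ span the summand containing $\phi$.

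*Proof of (c).* The three forms $\sum\epsilon_{ik}\xi_i\xi_k$, $\sum\epsilon_{ik}\xi_i\eta_k$ and $\sum\epsilon_{ik}\eta_i\eta_k$ are $Sp(n)$ invariant and make a multiplet of spin one. Hence $L$ is the zero component of a vector operator on $\mathcal I$. It preserves $\mu$, raises the level by one, and changes the spin by at most one. Level and spin have equal parity, so $L$ acts only along links.

By the Wigner–Eckart theorem [20], the squared matrix element of such an operator between spins $j-1$ and $j$, in either direction, is a constant times $j^2-\mu^2$. This gives (16) with constants $\kappa_e$ that remain to be identified.

The operator $L$ is a sum of $2n$ terms $\pm\xi_i\eta_k$ in disjoint pairs of generators. Therefore $[L^\dagger,L]=2n-\deg$. Consider a site $(a,b)$ of spin $j$ and level $s$. Let $\kappa^+_{out}$ and $\kappa^-_{out}$ be the constants of the links to $(a+1,b)$ and $(a,b+1)$. Let $\kappa^+_{in}$ and $\kappa^-_{in}$ be those of the links from $(a,b-1)$ and $(a-1,b)$. Missing links have constant zero. The diagonal matrix element of the commutator reads

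$$(\kappa^+_{out}-\kappa^+_{in})\bigl((j+1)^2-\mu^2\bigr)+(\kappa^-_{out}-\kappa^-_{in})(j^2-\mu^2)=2(n-s).$$

Taking $\mu=j$, and then $\mu=0$ when $j\ge1$, we get

$$\kappa^+_{out}-\kappa^+_{in}=\frac{2(n-s)}{2j+1},\qquad\kappa^-_{out}-\kappa^-_{in}=-\frac{2(n-s)}{2j+1}\quad(j\ge1).$$

These relations determine all the constants by induction on the level. The values (6) satisfy them, because $q(0)=q(2N+1)=0$ and

$$q(2a+3)-q(2b)=2(2j+3)(n-s),\qquad q(2b+2)-q(2a+1)=-2(2j-1)(n-s).$$

This proves (16). ∎
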